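\documentclass{amsart}

\usepackage{amsmath, amssymb, amsfonts}
\usepackage{dsfont}

\DeclareMathOperator{\voi}{VoI}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\one}{\mathds{1}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title[The Price of Traffic Constraints]{Value of Information in Feedback Control:\\ An Entropy Bound on the Price of Traffic~Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An event trigger based on the value of information pays for each packet, but gives no guarantee on the pattern of packets that it generates. We ask what it costs to impose such a guarantee in the finite-horizon linear-quadratic control of partially observed multi-dimensional Gauss--Markov processes. We prove that any constraint that the value-of-information policy meets with probability $q>0$ can be met with probability one, by changing only the trigger, at an extra total loss of at most $T\log(1/q)$. The same holds for a globally optimal policy. The constant $T$ is explicit. For bounded coefficients, it does not grow with the horizon if the process is exponentially stable, or if a fixed maximum gap between packets is imposed throughout. For stable scalar processes with nondegenerate coefficients we prove the reverse inequality, so that the price of every constraint is $\log(1/q)$ up to constant factors. When $T$ does not grow with the horizon $N$, we obtain two consequences. A packet budget that exceeds the least feasible one by a fixed fraction of $N$ costs only $O(\log N)$ more on every sample path than on average. If each innovation has a nondegenerate immediate effect on the cost, keeping the cumulative packet count within a large $\Delta$ of its mean costs $O(N/\Delta^2)$. Scalar processes attain both orders.

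\smallskip
\noindent \textbf{Keywords.}
networked control systems, packet budgets, rate-regulation tradeoff, relative entropy, traffic constraints, transport inequalities, value of information.
\end{abstract}

\maketitle

\section{Introduction}
In the rate-regulation tradeoff of Soleymani, Baras, Hirche, and Johansson~\cite{source}, a sensor transmits its state estimate whenever the value of information is nonnegative. The resulting packet pattern is random, and the loss function accounts for it only through its mean. A network, however, usually restricts the realized pattern: it caps the number of packets, limits bursts, or withholds certain slots. Each such restriction leads to a new team problem with an enlarged state.

The proof in~\cite{source} suggests a way to treat all these problems at once. Its rearrangement step compares policies that have the same transmission probabilities. One may therefore regard the \emph{law of the packet pattern} as the design variable, and ask how fast the best achievable loss grows as this law moves away from the one that the value of information produces. We show that the growth is controlled by relative entropy. The price of a constraint can then be bounded by estimating a single probability under the unconstrained policy.

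We begin with the relevant literature and then summarize the results.

\subsection{Related Work}
One line of work prices packets or constrains their expected number. For scalar processes, Lipsa and Martins~\cite{lipsa} proved the optimality of symmetric thresholds with the majorization method of Hajek~\emph{et~al.}~\cite{hajek}, and Chakravorty and Mahajan~\cite{chakravorty} characterized the tradeoff under an average constraint. The value of information for multi-dimensional processes was developed in~\cite{voi,source}. It is remarked in~\cite{source} that a Lagrange multiplier connects the priced problem to the problem with a constraint on the expected rate.

A second line of work constrains every sample path. Imer and Ba\c{s}ar~\cite{imer} and Rabi~\emph{et~al.}~\cite{rabi} fixed the number of samples of a scalar process. Nayyar~\emph{et~al.}~\cite{nayyar} treated a sensor with a finite battery, and Jaumann~\emph{et~al.}~\cite{jaumann} studied rollout control under a token bucket. Recently, Etcibasi~\emph{et~al.}~\cite{etcibasi} analyzed scalar regulation by a dynamic program over the remaining budget. These works provide structure and algorithms for one constraint at a time. We are not aware of a bound on the loss caused by a general constraint, or of a logarithmic bound on the gap between sample-path and average budgets in event-triggered control.

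The closest quantitative results come from resource allocation. Lueker~\cite{lueker}, Jasin~\cite{jasin}, and Bray~\cite{bray} obtained logarithmic losses for budgeted online problems. There, arrivals are independent, and the analysis relies on regularity near the optimal threshold. Inverse-square laws in the buffer size appear in the work of Berry and Gallager~\cite{berry} on queues and, up to logarithmic factors, in that of Srivastava and Koksal~\cite{srivastava} on batteries. In our problem, each decision changes the distribution of later opportunities, and our upper bounds assume neither a unique optimum nor any regularity of the triggering boundary.

Our tools come from the theory of transport inequalities. Talagrand~\cite{talagrand} bounded the quadratic transport cost from a Gaussian measure by relative entropy. Sequential couplings go back to Marton~\cite{marton}, and Djellout~\emph{et~al.}~\cite{djellout} used them to obtain horizon-free bounds for stable recursions. We use the drift of F\"ollmer~\cite{follmer} as presented by Lehec~\cite{lehec}; for its role in causal transport, see~\cite{lassalle,lim}. Prescribing the law of a single stopping time was studied by Bayraktar and Miller~\cite{miller}. A transport bound alone would give an extra loss of order $\sqrt{N\KL}$ here. The new step is to cancel this first-order term against the slope of the value function.

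\subsection{Overview and Outline}
Theorem~\ref{thm:upper} shows that a causal trigger can realize any pattern law $P$ at an extra loss of at most $T\KL(P\|P^\star)$, where $P^\star$ is the unconstrained law. The constant is horizon-free for bounded coefficients under exponential stability or a gap limit, and some condition of this kind is necessary. Theorem~\ref{thm:lower} proves the reverse inequality for stable, nondegenerate scalar processes. Theorems~\ref{thm:budget} and~\ref{thm:burst} treat packet budgets and bursts, with matching lower bounds for these scalar processes.

We do not use the global optimality theorem of~\cite{source}, whose rearrangement step we have been able to verify only for scalar processes. Instead, we prove Theorem~\ref{thm:upper} both for the value-of-information profile and for a globally optimal profile, whether or not the two coincide.

Section~\ref{sec2} sets up the problem, Section~\ref{sec3} contains the results and their proofs, and Section~\ref{sec4} lists open questions. Five lemmas are proved in the Appendix.

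\subsection{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the $L^1$ norm. Logarithms are natural. The standard Gaussian measure on $\mathbb{R}^p$ is $\gamma$, and $\nu$ denotes a random vector with this law. Relative entropy is denoted by $\KL$. We use its chain rule, Pinsker's inequality $\|P-P'\|_1\le\sqrt{2\KL(P\|P')}$, and the Gibbs inequality $\KL(P\|P')+\E_P f\ge-\log\E_{P'}e^{-f}$ for $f$ with values in $(-\infty,\infty]$.

\begin{definition}[Traffic constraints]
A pattern is a vector $\bd=(\delta_0,\dots,\delta_{N-1})\in\{0,1\}^N$, and $\#\bd=\sum_k\delta_k$ is its packet count. A traffic constraint is any set $\mathcal{E}$ of patterns. A policy profile enforces $\mathcal{E}$ if $\bd\in\mathcal{E}$ almost surely.
\end{definition}

\section{Rate-Regulation Tradeoff under Traffic Constraints}\label{sec2}
We adopt the model of~\cite{source}. For $0\le k\le N$,
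\[
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad y_k=C_kx_k+v_k,
\]
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, and $y_k\in\mathbb{R}^p$. The initial state, whose mean is $m_0$, and the noises are independent and Gaussian. The noises have zero mean and positive definite covariances. The event trigger knows the outputs and the past inputs. If it chooses $\delta_k=1$, its Kalman estimate $\check{x}_k$ reaches the controller at time $k+1$. Both decision makers may randomize, using seeds that are independent of the process. A packet sent at time $N$ is useless, so we set $\delta_N=0$. The loss is $\Phi=(1-\lambda)R+\lambda J$ with $\lambda\in(0,1)$ and
\[
R=\frac{1}{N+1}\E\sum_{k=0}^{N}\ell_k\delta_k,\qquad
J=\frac{1}{N+1}\E\sum_{k=0}^{N}\big(x_{k+1}^TQ_{k+1}x_{k+1}+u_k^TR_ku_k\big),
\]
where $\ell_k\ge0$, $Q_k\succeq0$, and $R_k\succ0$.

We also fix a \emph{gap limit} $h\in\{1,2,\dots\}\cup\{\infty\}$. All profiles, constrained or not, must avoid more than $h$ consecutive zeros in $\bd$. The problem of~\cite{source} is the case $h=\infty$.

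The following reduction is standard. Let $S_{N+1}=Q_{N+1}$ and
\begin{gather*}
\Lambda_k=B_k^TS_{k+1}B_k+R_k,\qquad L_k=\Lambda_k^{-1}B_k^TS_{k+1}A_k,\\
S_k=Q_k+A_k^TS_{k+1}A_k-L_k^T\Lambda_kL_k.
\end{gather*}
Completion of squares gives $(N+1)J=\E\sum_k|\Lambda_k^{1/2}(u_k+L_kx_k)|^2$ plus a constant. We may thus take $u_0=-L_0m_0$. Write the Kalman filter as $\check{x}_0=m_0+H_0\nu_0$ and $\check{x}_{k+1}=A_k\check{x}_k+B_ku_k+H_{k+1}\nu_{k+1}$. The normalized innovations $\nu_k$ are independent with law $\gamma$ under every profile. Define the mismatch by
\begin{equation}\label{eq:z}
z_0=H_0\nu_0,\qquad z_{k+1}=(1-\delta_k)A_kz_k+H_{k+1}\nu_{k+1}.
\end{equation}
The linear estimate $\bar{x}_k=\check{x}_k-z_k$ is known to the controller. Choosing $u_{k+1}$ is therefore the same as choosing the \emph{offset} $\zeta_k=-\Lambda_{k+1}^{1/2}(u_{k+1}+L_{k+1}\bar{x}_{k+1})$. Moreover,
\[
x_{k+1}-\bar{x}_{k+1}=(1-\delta_k)A_kz_k+\big(A_k(x_k-\check{x}_k)+w_k\big),
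\]
where the last term is centered and independent of $\nu_0,\dots,\nu_k$ and the seeds. Put $G_k=\Lambda_{k+1}^{1/2}L_{k+1}A_k$ and $\theta_k=\ell_k(1-\lambda)/\lambda$. Up to additive constants that do not depend on the profile, $(N+1)J$ and $(N+1)\Phi/\lambda$ equal
\begin{equation}\label{eq:loss}
D=\E\sum_{k=0}^{N-1}\big|(1-\delta_k)G_kz_k-\zeta_k\big|^2,\qquad
\Psi=D+\E\sum_{k=0}^{N-1}\theta_k\delta_k,
\end{equation}
respectively. Here $\delta_k$ is a function of $\nu_0,\dots,\nu_k$ and the seeds. The offset $\zeta_k$ is a function of the controller's seed and of $(\delta_j,\delta_jz_j)$ for $j\le k$.

Our object of study is the \emph{price} of a traffic constraint,
\[
\Pi(\mathcal{E})=\inf\{\Psi:\text{the profile enforces }\mathcal{E}\}-\inf\Psi,
\]
where both infima range over triggers and controllers jointly.

\begin{remark}
The quantities $D$, $\Psi$, and $\Pi$ are totals over the horizon, not averages. A trigger that remembers its random draws is admissible in the sense of~\cite{source}: replacing it by the conditional law of $\delta_k$ given $(\nu_0,\dots,\nu_k,\delta_0,\dots,\delta_{k-1})$ preserves the joint law of the innovations and the pattern.
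\end{remark}

\section{Entropy Analysis of the Value of Information}\label{sec3}
We first define the unconstrained profiles that serve as references. Let $s_k$ be one plus the time of the last packet before time $k$, with $s_k=0$ if there is none. The gap limit allows silence at time $k$ exactly when $k-s_k<h$.

\begin{definition}[Value functions]\label{def:value}
Given a table of vectors $(\zeta_{k,s})_{s\le k<N}$, let the controller use $\zeta_k=(1-\delta_k)\zeta_{k,s_k}$. Set $\bar V_{N,s}=0$ and
\begin{align*}
V^1_k&=\theta_k+\bar V_{k+1,k+1}(0),&
V^0_{k,s}(z)&=|G_kz-\zeta_{k,s}|^2+\bar V_{k+1,s}(A_kz),\\
V_{k,s}(z)&=\min\{V^1_k,V^0_{k,s}(z)\},&
\bar V_{k,s}(z)&=\E V_{k,s}(z+H_k\nu),
\end{align*}
except that $V^0_{k,s}=\infty$ if $k-s\ge h$. The value of information is $\voi_{k,s}=V^0_{k,s}-V^1_k$. The profile of the table transmits when $\voi_{k,s_k}(z_k)\ge0$.
\end{definition}

The zero table gives the \emph{value-of-information profile}, which for $h=\infty$ is the profile of~\cite{source}. Lemma~\ref{lem:nominal} in the Appendix provides a table whose profile is globally optimal.

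\begin{definition}[Nominal profiles]
Either of these two profiles is called nominal. Its loss is $\Psi^\star=\bar V_{0,0}(0)$, and the law of its pattern is $P^\star$.
\end{definition}

Let $a_0=1$ and $a_j=\max_k\|A_{k+j-1}\cdots A_k\|$, where only products within the horizon are counted and $a_j=0$ for $j\ge N$. Define
\begin{gather*}
a=\sum_{j=0}^{h}a_j,\qquad g=\max_k\|G_k\|,\qquad \eta=\max_k\|H_k\|,\qquad \sigma=g\eta,\\
\bar\theta=\max_k\theta_k,\qquad r=\sqrt{2\bar\theta},\qquad T=2a^2\sigma(\sigma+2r).
\end{gather*}
By Lemma~\ref{lem:nominal}, both nominal profiles satisfy
\begin{equation}\label{eq:radius}
\voi_{k,s}(z)<0\quad\Longrightarrow\quad|G_kz-\zeta_{k,s}|\le r.
\end{equation}

\begin{theorem}\label{thm:upper}
Fix a nominal profile. For every pattern law $P$ with $\KL(P\|P^\star)<\infty$, there is a trigger that, with the nominal controller, produces the pattern law $P$ and has
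\begin{equation}\label{eq:main}
\Psi\le\Psi^\star+T\,\KL(P\|P^\star).
\end{equation}
In particular, every traffic constraint with $P^\star(\mathcal{E})>0$ can be enforced with loss at most $\Psi^\star+T\log(1/P^\star(\mathcal{E}))$. For the globally optimal nominal profile, this gives $\Pi(\mathcal{E})\le T\log(1/P^\star(\mathcal{E}))$.
\end{theorem}

\begin{remark}
The constant $T$ involves only operator norms and the largest packet price. Suppose that $A_k$, $G_k$, $H_k$, and $\theta_k$ are bounded. Then $T$ is bounded uniformly in $N$ if the process is uniformly exponentially stable. It is also bounded uniformly in $N$ for any process, stable or not, if $h$ is fixed and finite. Note that one cannot simply condition the nominal profile on $\mathcal{E}$, because the trigger neither chooses nor foresees the innovations.
\end{remark}

\begin{proof}
The proof has three steps. We attach a bounded slope to the value function, build a trigger that applies the nominal rule to modified innovations, and then telescope the loss along a linearized value function.

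In the first step, set $\bar\phi_{N,s}=0$ and define, backward in time,
\[
\phi_{k,s}(z)=2G_k^T(G_kz-\zeta_{k,s})+A_k^T\bar\phi_{k+1,s}(A_kz)
\]
if $\voi_{k,s}(z)<0$, and $\phi_{k,s}(z)=0$ otherwise, with $\bar\phi_{k,s}(z)=\E\phi_{k,s}(z+H_k\nu)$. Unrolling the recursion expresses $\phi_{k,s}(z)$ as a sum over $j<h$. The $j$th term is $2(A_{k+j-1}\cdots A_k)^TG_{k+j}^T$ applied to a vector whose norm is at most $r$, by~\eqref{eq:radius}. Hence
\[
|\phi_{k,s}|\le\kappa:=2agr.
\]
Keeping at $z+\beta$ the decision that is optimal at $z$, we obtain by backward induction
\[
V_{k,s}(z+\beta)\le V_{k,s}(z)+\phi_{k,s}(z)^T\beta+C|\beta|^2
\]
for all $z$ and $\beta$ and some finite $C$. Applying this to short pieces of a segment shows that $V_{k,s}$ is $\kappa$-Lipschitz. For every $x$, the function $F(y)=V_{k,s}(x+H_ky)$ is thus $\kappa\eta$-Lipschitz. The same inequality shows that
\begin{equation}\label{eq:grad}
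\nabla F(y)=H_k^T\phi_{k,s}(x+H_ky)
\end{equation}
wherever $F$ is differentiable, that is, almost everywhere.

In the second step, let $\bd^\star(\cdot)$ be the map from innovation sequences to patterns that the nominal trigger defines. Let $\tilde\gamma$ be the law on $(\mathbb{R}^p)^N$ with density $P(\bd^\star(\cdot))/P^\star(\bd^\star(\cdot))$ with respect to $\gamma^{\otimes N}$. Under $\tilde\gamma$ the pattern $\bd^\star$ has law $P$, and
\[
\KL(\tilde\gamma\|\gamma^{\otimes N})=\KL(P\|P^\star)=:d.
\]
Let $\tilde\gamma_k$ be the conditional law of coordinate $k$ given the earlier coordinates, and put $d_k=\KL(\tilde\gamma_k\|\gamma)$. Almost surely $\tilde\gamma_k$ has a bounded density with respect to $\gamma$, and the chain rule gives $\sum_k\E d_k=d$.

The new trigger generates virtual innovations $\tilde\nu_k$ as follows. At time $k$ it takes the coupling $(X,Y)$ of $\gamma$ and $\tilde\gamma_k(\cdot\,|\tilde\nu_0,\dots,\tilde\nu_{k-1})$ given by Lemma~\ref{lem:coupling}. It observes $\nu_k$ and draws $\tilde\nu_k$ from the conditional law of $Y$ given $X=\nu_k$. It then applies the nominal rule to the virtual mismatch $\tilde z_k$, which is defined by~\eqref{eq:z} with $\tilde\nu$ in place of $\nu$.

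Let $\mathcal{H}_k$ be generated by the real and virtual innovations before time $k$. Since $\nu_k$ is independent of $\mathcal{H}_k$, the pair $(\nu_k,\tilde\nu_k)$ has, given $\mathcal{H}_k$, the law of $(X,Y)$. The virtual sequence therefore has law $\tilde\gamma$, the pattern has law $P$, and
\begin{equation}\label{eq:transport}
\textstyle\sum_k\E|\nu_k-\tilde\nu_k|^2\le2d.
\end{equation}

In the final step, put $\beta_k=z_k-\tilde z_k$. Let $\tilde z_k^-=(1-\delta_{k-1})A_{k-1}\tilde z_{k-1}$ and $\beta_k^-=(1-\delta_{k-1})A_{k-1}\beta_{k-1}$, both taken as zero for $k=0$. Thus $\tilde z_k=\tilde z_k^-+H_k\tilde\nu_k$ and $\beta_k=\beta_k^-+H_k(\nu_k-\tilde\nu_k)$. Define
\[
U_k=V_{k,s_k}(\tilde z_k)+\phi_{k,s_k}(\tilde z_k)^T\beta_k,\qquad
U_k^-=\bar V_{k,s_k}(\tilde z_k^-)+\bar\phi_{k,s_k}(\tilde z_k^-)^T\beta_k^-.
\]
The decision $\delta_k$ is optimal at $\tilde z_k$. Checking the cases $\delta_k=1$ and $\delta_k=0$ against the recursions for $V$ and $\phi$ gives the exact identity
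\[
\theta_k\delta_k+(1-\delta_k)|G_kz_k-\zeta_{k,s_k}|^2=U_k-U_{k+1}^-+(1-\delta_k)|G_k\beta_k|^2.
\]
As $U_0^-=\Psi^\star$ and $U_N^-=0$, summation yields
\begin{equation}\label{eq:telescope}
\Psi-\Psi^\star\le\sum_k\E[U_k-U_k^-]+g^2\sum_k\E|\beta_k|^2.
\end{equation}
Condition on $\mathcal{H}_k$, and let $F(y)=V_{k,s_k}(\tilde z_k^-+H_ky)$. By~\eqref{eq:grad},
\begin{align*}
\E[U_k-U_k^-\,|\,\mathcal{H}_k]
&=\E\big[F(Y)+\nabla F(Y)^T(X-Y)-F(X)\big]\\
&\quad+\int\phi_{k,s_k}(\tilde z_k^-+H_ky)^T\beta_k^-\,(\tilde\gamma_k-\gamma)(dy)\\
&\le2\kappa\eta\,d_k+\kappa|\beta_k^-|\sqrt{2d_k},
\end{align*}
where we used Lemma~\ref{lem:coupling} for the first term and Pinsker's inequality for the second.

A packet resets both mismatches, and $k-s_k\le h$. Hence
\[
|\beta_k|\le\eta\sum_{j=0}^{\min\{h,k\}}a_j|\nu_{k-j}-\tilde\nu_{k-j}|,
\]
and $|\beta_k^-|$ obeys the same bound without the term $j=0$. Young's convolution inequality and~\eqref{eq:transport} give
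\[
\textstyle\sum_k\E|\beta_k|^2\le2a^2\eta^2d,\qquad \sum_k\E|\beta_k^-|^2\le2(a-1)^2\eta^2d.
\]
Substituting in~\eqref{eq:telescope} and using the Cauchy--Schwarz inequality, we find
\[
\Psi-\Psi^\star\le2\kappa\eta d+2\kappa(a-1)\eta d+2a^2\sigma^2d=Td.
\]
For the statement on constraints, take $P=P^\star(\cdot\,|\,\mathcal{E})$, for which $d=\log(1/P^\star(\mathcal{E}))$.
\end{proof}

We next show that relative entropy gives the right order for every pattern law in the following class of processes.

\begin{assumption}\label{ass:scalar}
We have $n=m=p=1$ and $h=\infty$. For some $\alpha<1$ and $b\ge1$, we have $|A_k|\le\alpha$ and $|G_k|,|H_k|\in[1/b,b]$ for all $k<N$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:scalar} hold with $\theta_k\in[1/b,b]$ for all $k$, and take the value-of-information profile as nominal. There is $T_0>0$, depending only on $\alpha$ and $b$, such that every profile with pattern law $P$ has $\Psi\ge\Psi^\star+T_0\KL(P\|P^\star)$. Consequently, for every $N$ and every nonempty traffic constraint,
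\[
T_0\log\frac{1}{P^\star(\mathcal{E})}\le\Pi(\mathcal{E})\le T\log\frac{1}{P^\star(\mathcal{E})}.
\]
\end{theorem}

\begin{remark}
Assumption~\ref{ass:scalar} holds uniformly in $N$ for a time-invariant scalar process with $0<|A|<1$, nonzero input and output coefficients, positive weights, and positive initial variance. The lower bound covers all profiles, including those that convey information through silence.
\end{remark}

\begin{proof}
By Lemma~\ref{lem:sym}, we may assume that the offsets are zero and that the trigger transmits when $|z_k|\ge\xi_k$, where the threshold $\xi_k$ depends on the past pattern. We compare both sides of the inequality with the probabilities of disobeying the value of information. The constants $c,C,c_1,\xi_-$ below are positive and depend only on $\alpha$ and $b$.

In the first step, we bound the loss from below. The value functions do not depend on $s$, so we drop this index. By induction they are even and nondecreasing in $|z|$, since Gaussian smoothing preserves these properties. Hence
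\[
\voi_k(z)=G_k^2z^2+\varrho_k(z)-\theta_k,\qquad\varrho_k(z)=\bar V_{k+1}(A_kz)-\bar V_{k+1}(0),
\]
where $\varrho_k$ is even, nondecreasing in $|z|$, and zero at the origin. By Lemma~\ref{lem:nominal}, $V_{k+1}$ has oscillation at most $2\bar\theta$. Gaussian smoothing then makes $\varrho_k$ Lipschitz with a constant $C$. It follows that $\voi_k$ has a single positive zero $\xi_k^\star$, that $\xi_-\le\xi_k^\star\le b^{3/2}$, and that
\begin{equation}\label{eq:margin}
|\voi_k(z)|\ge G_k^2\,|z^2-\xi_k^{\star2}|\ge c\,\big||z|-\xi_k^\star\big|.
\end{equation}
Let $\mathcal{A}_k$ be the event that $\delta_k\ne\one\{|z_k|\ge\xi_k^\star\}$, and let $\varepsilon_k$ be its conditional probability given the past pattern. Telescoping the recursion of Definition~\ref{def:value} gives
\[
\Psi-\Psi^\star=\sum_k\E\big[|\voi_k(z_k)|\,\one_{\mathcal{A}_k}\big].
\]
The conditional density $f_k$ of $z_k$ given the past pattern is at most $b$, because $z_k$ contains the independent term $H_k\nu_k$. The event $||z_k|-\xi_k^\star|\le\varepsilon_k/(8b)$ therefore has conditional probability at most $\varepsilon_k/2$. With~\eqref{eq:margin}, this gives
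\begin{equation}\label{eq:eps}
\textstyle\Psi-\Psi^\star\ge c\sum_k\E\varepsilon_k^2.
\end{equation}

In the second step, we bound the relative entropy from above. Let $f_k^\star$ be the conditional density of $z_k$ under the nominal trigger, given the same past pattern. Let $p_k$ and $p_k^\star$ be the corresponding conditional probabilities of transmission. Both $f_k$ and $f_k^\star$ arise from symmetric truncations, scalings, and Gaussian convolutions. They are thus even and nonincreasing in $|z|$, with second moments at most $b^2/(1-\alpha^2)$. By Chebyshev's inequality and monotonicity, both give mass at least $c_1$ to $I_k=(-\xi_k^\star,\xi_k^\star)$. Also, $p_k^\star$ is at least the probability that $|H_k\nu|\ge b^{3/2}$. After decreasing $c_1$, we have
\begin{equation}\label{eq:elliptic}
c_1\le p_k^\star\le1-c_1.
\end{equation}
In particular, every pattern has positive nominal probability. The chain rule and the bound of relative entropy by the $\chi^2$ divergence give
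\begin{equation}\label{eq:chain}
\KL(P\|P^\star)\le c_1^{-2}\sum_k\E(p_k-p_k^\star)^2,\qquad
|p_k-p_k^\star|\le\varepsilon_k+\|f_k-f_k^\star\|_1.
\end{equation}

Let $\mathcal{M}_k$ be the map that conditions a density on $I_k$ and then propagates it through $z\mapsto A_kz+H_{k+1}\nu$. After a silence, $f_{k+1}^\star=\mathcal{M}_kf_k^\star$, whereas $f_{k+1}$ is obtained by conditioning on $(-\xi_k,\xi_k)$ instead. The two intervals are nested. Their $f_k$-masses differ by $\varepsilon_k$, and the larger mass is at least $c_1$. Hence
\[
\|f_{k+1}-\mathcal{M}_kf_k\|_1\le2\varepsilon_k/c_1.
\]
At time $s_k$ the actual and nominal densities agree, so
\[
f_k-f_k^\star=\sum_{j=s_k}^{k-1}\big(\mathcal{M}_{k-1}\cdots\mathcal{M}_{j+1}f_{j+1}-\mathcal{M}_{k-1}\cdots\mathcal{M}_{j+1}\mathcal{M}_jf_j\big).
\]
By Lemma~\ref{lem:filter}, $\|f_k-f_k^\star\|_1\le C\sum_{j<k}\rho^{k-j}\varepsilon_j$ for some $\rho<1$ that depends only on $b$. Young's inequality and~\eqref{eq:chain} now give $\KL(P\|P^\star)\le C\sum_k\E\varepsilon_k^2$. Together with~\eqref{eq:eps}, this proves the first claim.

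In particular, the nominal profile is globally optimal. The two-sided bound follows from Theorem~\ref{thm:upper} and from the inequality $\KL(P\|P^\star)\ge\log(1/P^\star(\mathcal{E}))$ for $P$ supported on $\mathcal{E}$.
\end{proof}

\begin{remark}
Without stability or a gap limit, no horizon-free constant exists in~\eqref{eq:main}. Keep the hypotheses of Theorem~\ref{thm:lower}, but let $1\le|A_k|\le b$. The bounds $\xi_-\le\xi_k^\star\le b^{3/2}$ did not use stability. They imply that the all-zero pattern has nominal probability at least $e^{-CN}$. Enforcing this pattern gives $D\ge N^2/(2b^4)$, while $\Psi^\star\le bN$.
\end{remark}

We now turn to packet budgets. Let $D_{\mathrm{path}}(K)$ and $D_{\mathrm{mean}}(K)$ be the infima of $D$ subject to $\#\bd\le K$ almost surely and to $\E\#\bd\le K$, respectively. Write $\Psi_\theta$ for the loss when all $\theta_k$ equal $\theta$, and $\Psi_\theta^{\min}$ for its minimum. The least packet count that the gap limit allows is $K_0=\lfloor N/(h+1)\rfloor$, which is zero if $h=\infty$.

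\begin{theorem}\label{thm:budget}
Let $K$ be an integer with $K_0<K\le N$.
\begin{enumerate}
\item[(i)] The function $\theta\mapsto\Psi_\theta^{\min}-\theta K$ on $[0,\infty)$ has a maximizer $\theta\le pa^2\sigma^2N/(K-K_0)$. With $T$ evaluated at this $\theta$,
\[
0\le D_{\mathrm{path}}(K)-D_{\mathrm{mean}}(K)\le2\theta+4T\log(N+1).
\]
\item[(ii)] Under Assumption~\ref{ass:scalar}, if $\epsilon N\le K\le(1-\epsilon)N$ for some $\epsilon>0$, then
\[
D_{\mathrm{path}}(K)-D_{\mathrm{mean}}(K)\ge c\log N-C,
\]
where $c,C>0$ depend only on $\alpha$, $b$, and $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $a$, $\sigma$, and $p$ are bounded and $K-K_0$ is proportional to $N$, part~(i) bounds the increase in the regulation cost $J$ by $O(\log N/N)$. The process may be time-varying, and the optimal policy need not be unique. Conditioning on $\#\bd\le K$ would not suffice, because the conditioned law may leave about $\sqrt{N}$ packets unused. The proof therefore spends exactly $K$ packets.
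\end{remark}

\begin{proof}
For part~(i), we splice two nominal profiles at a time chosen so that the count $K$ is not too unlikely, and apply Theorem~\ref{thm:upper} to each of them.

A deterministic pattern with $K_0$ packets and zero offsets has $D\le Npa^2\sigma^2$. Hence $\Psi_\theta^{\min}-\theta K\le Npa^2\sigma^2-\theta(K-K_0)$. The left side is continuous in $\theta$ and vanishes at zero, which gives the maximizer and its bound. Since $D_{\mathrm{mean}}(K)\ge\Psi_\theta^{\min}-\theta K$, it suffices to find profiles with exactly $K$ packets and
\begin{equation}\label{eq:goal}
\Psi_\theta\le\Psi_\theta^{\min}+2\theta+4T\log(N+1)+o(1).
\end{equation}
Here and below, $o(1)$ refers to an auxiliary parameter $\tau\downarrow0$, with $N$ fixed.

Take globally optimal nominal profiles at the prices $\theta+\tau$ and $\max\{\theta-\tau,0\}$. Both have $\Psi_\theta=\Psi_\theta^{\min}+o(1)$. Let $\bd'$ and $\bd''$ be independent samples of their respective patterns. If a profile with mean count $\bar K$ is optimal at a price $\theta'$, then the maximality of $\theta$ gives $(\theta-\theta')(\bar K-K)\ge0$. At price zero the nominal trigger always transmits. Thus $\E\#\bd'\le K\le\E\#\bd''$. By Markov's inequality, each of the events $\#\bd'\le K$ and $\#\bd''\ge K$ has probability at least $1/(N+1)$. Define
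\[
n_j=\sum_{k<j}\delta_k'+1+\sum_{k>j}\delta_k''\quad(0\le j<N),\qquad n_N=\#\bd'.
\]
When both events occur, $n_0\ge K\ge n_N$. Since $|n_{j+1}-n_j|\le1$, some $n_j$ then equals $K$. The index $j$ and the sum $\sum_{k<j}\delta'_k$ each take at most $N+1$ values. Hence there are deterministic $i$ and $j$ for which the independent events
\[
\textstyle\mathcal{E}'=\big\{\sum_{k<j}\delta_k'=i\big\},\qquad
\mathcal{E}''=\big\{\sum_{k>j}\delta_k''=K-i-1\big\}
\]
have probabilities whose product is at least $(N+1)^{-4}$. If $j=N$, then $i=K$ and $\mathcal{E}''$ is omitted; in that case Theorem~\ref{thm:upper} gives~\eqref{eq:goal} directly.

Suppose that $j<N$. Theorem~\ref{thm:upper} gives a profile $\mathsf{p}'$ that enforces $\mathcal{E}'$ and a profile $\mathsf{p}''$ that enforces $\mathcal{E}''$, with
\[
\Psi_\theta(\mathsf{p}')+\Psi_\theta(\mathsf{p}'')\le2\Psi_\theta^{\min}+4T\log(N+1)+o(1).
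\]
For the moment, let the trigger and the controller share a seed. The seed contains all random draws and a fictitious independent sequence of innovations up to time $j$. Define the spliced profile $\mathsf{p}'\mathsf{p}''$ as follows. It follows $\mathsf{p}'$ before time $j$ and transmits at time $j$. Afterward it follows $\mathsf{p}''$, run on the fictitious innovations up to time $j$ and on the real ones thereafter.

Until the next packet, the mismatch in this run differs from the real mismatch by a vector that the seed determines. The controller absorbs this vector into its offsets. The expected stage losses of $\mathsf{p}'\mathsf{p}''$ are then those of $\mathsf{p}'$ before time $j$, the price $\theta$ at time $j$, and those of $\mathsf{p}''$ after time $j$. The gap limit is respected. Defining $\mathsf{p}''\mathsf{p}'$ in the same way, we obtain
\[
\Psi_\theta(\mathsf{p}'\mathsf{p}'')+\Psi_\theta(\mathsf{p}''\mathsf{p}')\le\Psi_\theta(\mathsf{p}')+\Psi_\theta(\mathsf{p}'')+2\theta.
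\]
Each fixed value of the shared seed gives an admissible deterministic profile, so $\Psi_\theta(\mathsf{p}''\mathsf{p}')\ge\Psi_\theta^{\min}$. Therefore $\mathsf{p}'\mathsf{p}''$ satisfies~\eqref{eq:goal}, and it sends exactly $K$ packets almost surely. Some fixed value of the seed retains both properties. This proves part~(i).

For part~(ii), consider the value-of-information profile at a constant price $\theta>0$. Its thresholds, and hence its mean count, are continuous in $\theta$. Each step is silent with probability at most $b^2\sqrt\theta$, and $\theta\E\#\bd\le Na^2\sigma^2$. So the mean count equals $K$ for some $\theta\in[\epsilon^2/b^4,\,a^2\sigma^2/\epsilon]$. Theorem~\ref{thm:lower} applies after enlarging $b$, and $D_{\mathrm{mean}}(K)=\Psi^\star-\theta K$. For any profile with pattern law $P$ and $\#\bd\le K$ almost surely,
\begin{align*}
D-D_{\mathrm{mean}}(K)&\ge T_0\KL(P\|P^\star)+\theta\,\E_P[K-\#\bd]\\
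&\ge-T_0\log\sum_{i\ge0}e^{-\theta i/T_0}P^\star(\#\bd=K-i),
\end{align*}
by the Gibbs inequality. By Lemma~\ref{lem:anti}, the sum is at most $C/\sqrt{N}$.
\end{proof}

Our last result concerns bursts. Given a nominal profile, let
\[
\mathcal{E}_\Delta=\Big\{\bd:\ \Big|\sum_{j\le k}(\delta_j-\E_{P^\star}\delta_j)\Big|\le\Delta\ \text{ for all }k<N\Big\}.
\]
Such patterns neither empty nor overflow a token bucket of depth $2\Delta$ that starts half full and is refilled at the nominal mean rate.

\begin{theorem}\label{thm:burst}
Suppose that $\|G_kH_k\|\ge\sigma_0>0$ for all $k<N$. There is a constant $w$, depending only on $r/\sigma_0$, such that for $\Delta\ge16w$ the constraint $\mathcal{E}_\Delta$ can be enforced with loss at most $\Psi^\star+96w^2TN/\Delta^2$. Under the hypotheses of Theorem~\ref{thm:lower}, $\Pi(\mathcal{E}_\Delta)\ge cN/\Delta^2$ for $1\le\Delta\le c\sqrt{N}$, where $c>0$ depends only on $\alpha$ and $b$.
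\end{theorem}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, we only need to estimate $P^\star(\mathcal{E}_\Delta)$. All expectations in this proof are under $P^\star$.

By~\eqref{eq:radius}, the conditional probability of a packet is always at least $c_0$, the probability that a standard scalar Gaussian exceeds $r/\sigma_0$ in absolute value. The sequence $s_k$ is a Markov chain that moves to $k+1$ with probability at least $c_0$ from every state. Coupling two copies gives
\[
\big|\E[\delta_j\,|\,\delta_0,\dots,\delta_k]-\E\delta_j\big|\le(1-c_0)^{j-k-1}\qquad(j>k).
\]
The martingale $M_k=\E[\#\bd\,|\,\delta_0,\dots,\delta_k]-\E\#\bd$, with $M_{-1}=0$, therefore differs from $\sum_{j\le k}(\delta_j-\E\delta_j)$ by at most $1/c_0$. Its increments are bounded by $w=1+2/c_0$.

Let $\Delta'=\Delta/2\ge8w$ and $\psi(x)=(1-x^2/\Delta'^2)_+^2$. This function is continuously differentiable, satisfies $\psi''\ge-4/\Delta'^2$, and is convex on each half-line $|x|\ge\Delta'/\sqrt3$. If $|M_k|\ge3\Delta'/4$, the next step stays in such a half-line, so the conditional mean of $\psi(M_{k+1})$ is at least $\psi(M_k)$. Otherwise $\psi(M_k)\ge1/6$, and that conditional mean is at least
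\[
\psi(M_k)-2w^2/\Delta'^2\ge(1-12w^2/\Delta'^2)\,\psi(M_k).
\]
Since $\psi\le1$ and $\psi$ vanishes outside $(-\Delta',\Delta')$, iteration gives
\[
P^\star(\mathcal{E}_\Delta)\ge P^\star\big(\max_k|M_k|<\Delta'\big)\ge(1-48w^2/\Delta^2)^N\ge e^{-96w^2N/\Delta^2}.
\]

For the converse, note that on $\mathcal{E}_\Delta$ the packet count of any fixed window takes one of at most $5\Delta$ values. By Lemma~\ref{lem:anti}, for windows of length $L=\lceil C\Delta^2\rceil$ with $C$ large, this has conditional probability at most $1/2$ given the past. Thus $P^\star(\mathcal{E}_\Delta)\le2^{-\lfloor N/L\rfloor}$.
\end{proof}

\section{Conclusion}\label{sec4}
We bounded the price of an arbitrary traffic constraint by the logarithm of the reciprocal of its nominal probability. For bounded coefficients, the constant is horizon-free under exponential stability or a gap limit, and the bound is tight up to constants for stable, nondegenerate scalar processes. Three questions remain open. We have no reverse inequality for multi-dimensional processes. We have no logarithmic budget bound for unstable processes without a gap limit. Finally, our trigger is explicit in terms of the nominal value functions and conditional laws, but we have not shown that it can be computed efficiently.

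\section*{Appendix}
The first two lemmas hold in every dimension.

\begin{lemma}\label{lem:nominal}
There is a table whose profile minimizes $\Psi$ over all profiles. Both this table and the zero table satisfy~\eqref{eq:radius} and $V^1_k-2\bar\theta\le V_{k,s}\le V^1_k$.
\end{lemma}

\begin{proof}
Let $z^s_k$, $k\ge s$, be the mismatch started from $z^s_s=H_s\nu_s$ and never reset. Put $W_N=0$ and
\[
W_s=\inf_{\zeta,\tau}\E\Big[\sum_{k=s}^{\tau-1}|G_kz_k^s-\zeta_k|^2+\one\{\tau<N\}(\theta_\tau+W_{\tau+1})\Big],
\]
where the $\zeta_k$ are deterministic and $\tau$ is a stopping time with $s\le\tau\le\min\{s+h,N\}$.

The infimum over the offsets is attained. To see this, take a minimizing sequence along which each offset converges or diverges in norm. Let $j$ be the first divergent index, or $j=N$ if there is none. The losses are bounded, so the probability of $\tau>j$ tends to zero. Replacing $\tau$ by $\min\{\tau,j\}$ and the earlier offsets by their limits raises the loss by $o(1)$. These limits, followed by zeros, are thus a minimizer. Use a minimizer as column $s$ of the table. Backward induction then gives $\bar V_{s,s}(0)=W_s$.

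Now take any profile, and condition on the seeds and on $\nu_0,\dots,\nu_{s-1}$. On the event $s_s=s$, the offsets used before the next packet are deterministic, and the time of that packet is a stopping time. By backward induction, the remaining loss is at least $W_s$. Hence the table is globally optimal. Moreover, $\bar V_{k+1,s}(x)\ge W_{k+1}$ for every $x$, because the effect of $x$ can be absorbed into the offsets and an earlier deadline only restricts $\tau$. This gives
\begin{equation}\label{eq:gap}
V^0_{k,s}(z)\ge|G_kz-\zeta_{k,s}|^2+V^1_k-2\bar\theta,
\end{equation}
which implies both assertions.

For the zero table, we prove~\eqref{eq:gap} by backward induction, together with
\begin{equation}\label{eq:mid}
\bar V_{k,s}(x)\le\tfrac12\big(\bar V_{k,s}(x+y)+\bar V_{k,s}(x-y)\big)+\bar\theta\quad\text{for all }x,y.
\end{equation}
Inequality~\eqref{eq:mid} is trivial at time $N$. Suppose that it holds at time $k+1$. If silence is forbidden at time $k$, there is nothing to prove. Otherwise, since $\bar V_{k+1,s}$ is even and an earlier deadline cannot help,
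\[
\bar V_{k+1,s}(y)\ge\bar V_{k+1,s}(0)-\bar\theta\ge\bar V_{k+1,k+1}(0)-\bar\theta.
\]
This gives~\eqref{eq:gap} at time $k$. The function $V^0_{k,s}$ inherits~\eqref{eq:mid}, as $|G_kz|^2$ is convex. So $V_{k,s}$ satisfies~\eqref{eq:mid} whenever silence is optimal at both $x+y$ and $x-y$. In the remaining case, one of the values $V_{k,s}(x\pm y)$ equals $V^1_k$ and the other is at least $V^1_k-2\bar\theta$, while $V_{k,s}(x)\le V^1_k$. Thus $V_{k,s}$ satisfies~\eqref{eq:mid} in all cases. Averaging over the noise completes the induction.
\end{proof}

\begin{lemma}\label{lem:coupling}
Let $\gamma'$ be a probability measure with a bounded density $f$ with respect to $\gamma$, and let $d=\KL(\gamma'\|\gamma)$. There is a coupling of $X\sim\gamma$ and $Y\sim\gamma'$ such that $\E|X-Y|^2\le2d$ and, for every $L$-Lipschitz function $F$,
\[
\E\big[F(Y)+\nabla F(Y)^T(X-Y)-F(X)\big]\le2Ld.
\]
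The coupling depends measurably on any parameter on which $f$ depends measurably.
\end{lemma}

\begin{proof}
Let $(Y_t)_{0\le t\le1}$ be the coordinate process under the law with density $f(Y_1)$ with respect to Wiener measure, and let $(\mathcal{F}_t)$ be its filtration. Let $\mathsf{S}_t$ be the heat semigroup. F\"ollmer's theorem~\cite{follmer} (see \cite[Theorem~2 and Section~2.5]{lehec}) states that, with the adapted drift $\mathsf{v}_t=\nabla\log\mathsf{S}_{1-t}f(Y_t)$, the process $X_t=Y_t-\int_0^t\mathsf{v}_s\,ds$ is an $(\mathcal{F}_t)$-Brownian motion and $\E\int_0^1|\mathsf{v}_t|^2dt=2d$. Take $X=X_1$ and $Y=Y_1$. The first bound follows from the Cauchy--Schwarz inequality, and measurability follows from the explicit formulas.

It\^o's formula for $\mathsf{S}_{1-t}F(Y_t)$ and the adaptedness of $\mathsf{v}$ give, respectively,
\begin{align*}
\E[F(Y)-F(X)]&=\E\int_0^1\mathsf{v}_t^T\,\mathsf{S}_{1-t}\nabla F(Y_t)\,dt,\\
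\E[\nabla F(Y)^T(Y-X)]&=\E\int_0^1\mathsf{v}_t^T\,\E[\nabla F(Y)\,|\,\mathcal{F}_t]\,dt.
\end{align*}
Given $\mathcal{F}_t$, the vector $Y$ has density $f/\mathsf{S}_{1-t}f(Y_t)$ with respect to the Gaussian law with mean $Y_t$ and covariance $(1-t)I$. The relative entropy $d_t$ between these two laws satisfies
\[
\E d_t=d-\E\log\mathsf{S}_{1-t}f(Y_t)\le d,
\]
because the subtracted term is itself a relative entropy. By Pinsker's inequality, the vectors $\mathsf{S}_{1-t}\nabla F(Y_t)$ and $\E[\nabla F(Y)\,|\,\mathcal{F}_t]$ differ by at most $L\sqrt{2d_t}$. The two integrals therefore differ by at most $L\sqrt{2d}\sqrt{2d}$.
\end{proof}

The remaining lemmas assume the hypotheses of Theorem~\ref{thm:lower}. The first adapts the majorization argument of~\cite{hajek,lipsa} to a prescribed pattern law, in the spirit of~\cite{source}. It uses the Riesz rearrangement inequality~\cite[Chapter~3]{lieb}: for nonnegative functions vanishing at infinity, the integral $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when each $f_i$ is replaced by its symmetric decreasing rearrangement $f_i^*$.

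\begin{lemma}\label{lem:sym}
For every profile, there is a profile with the same pattern law and no larger loss that has zero offsets and transmits when $|z_k|\ge\xi_k(\delta_0,\dots,\delta_{k-1})$, for some thresholds $\xi_k\in[0,\infty]$.
\end{lemma}

\begin{proof}
Choose the thresholds recursively to match the conditional transmission probabilities of the given profile. This is possible because $z_k$ has a density given the past pattern.

Fix a past pattern at time $k$, with $s_k=s$. Let $\mathcal{C}$ be generated by the seeds and $\nu_0,\dots,\nu_{s-1}$. Under the given profile, let $f$ be the conditional sub-probability density of $z_k$ on the event that this pattern occurs, given $\mathcal{C}$. Under the threshold profile, let $\hat f$ be the corresponding unconditional sub-probability density. We show by induction on $k-s$ that
\begin{equation}\label{eq:major}
\E\int_{-x}^{x}f^*\le\int_{-x}^{x}\hat f\quad\text{for all }x\ge0.
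\end{equation}
For $k=s$, both $\E f^*$ and $\hat f$ are the same multiple of the density of $H_s\nu_s$.

Requiring $\delta_k=0$ replaces $f$ by some $f_0\le f$, and $\hat f$ by $\hat f_0=\hat f\,\one_{(-\xi_k,\xi_k)}$. By the choice of $\xi_k$, we have $\E\int f_0=\int\hat f_0$. Hence
\[
\E\int_{-x}^{x}f_0^*\le\min\Big\{\int_{-x}^{x}\hat f,\ \int\hat f_0\Big\}=\int_{-x}^{x}\hat f_0.
\]
By the Riesz inequality, the image of $f_0$ under $z\mapsto A_kz+H_{k+1}\nu$ gives mass at most $\int f_0^*\chi$ to any set of measure $2x$. Here $\chi(z)$ is the probability that $|A_kz+H_{k+1}\nu|\le x$. As $\chi$ is even and nonincreasing in $|z|$, the preceding display gives $\E\int f_0^*\chi\le\int\hat f_0\chi$. This is~\eqref{eq:major} at time $k+1$.

On the event that the pattern occurs and $\delta_k=0$, the offset $\zeta_k$ agrees with a $\mathcal{C}$-measurable variable. The part of this event on which $|G_kz_k-\zeta_k|\le|G_k|x$ thus has probability at most $\int_{-x}^x\hat f_0$. The total masses agree, so the squared error on this event is stochastically no smaller than under the threshold profile. Summing over patterns and times proves the lemma.
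\end{proof}

The next lemma is a standard form of filter stability~\cite{delmoral}. Its notation is that of the proof of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:filter}
There are $C$ and $\rho\in(0,1)$, depending only on $b$, such that for $j<k$ and probability densities $f,f'$ with $\int_{I_j}f\ge c_1$ and $\int_{I_j}f'>0$,
\[
\|\mathcal{M}_{k-1}\cdots\mathcal{M}_jf-\mathcal{M}_{k-1}\cdots\mathcal{M}_jf'\|_1\le Cc_1^{-1}\rho^{k-j}\|f-f'\|_1.
\]
\end{lemma}

\begin{proof}
On $I_i\times I_{i+1}$, the transition density of the chain $z_{i+1}=A_iz_i+H_{i+1}\nu_{i+1}$ lies between constants $0<\omega_-<\omega_+$ that depend only on $b$. Let $\chi_i(z)$ be the probability that the chain, started from $z\in I_i$, stays in $I_{i+1},\dots,I_{k-1}$. Over $I_i$, this function varies by a factor of at most $\omega_+/\omega_-$.

Conditioned on staying, the chain is Markov. Its transition density from time $i$ to time $i+1\le k-1$ is at least $\omega_-/\omega_+$ times the probability density proportional to $\chi_{i+1}\one_{I_{i+1}}$. Each such step contracts $L^1$ distances by $\rho=1-\omega_-/\omega_+$, and the last step does not increase them. The two initial laws are proportional to $f\chi_j\one_{I_j}$ and $f'\chi_j\one_{I_j}$, so they are at distance at most $2(\omega_+/\omega_-)c_1^{-1}\|f-f'\|_1$.
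\end{proof}

\begin{lemma}\label{lem:anti}
Under $P^\star$, given any past pattern, the packet count in the next $L$ steps takes each value with probability at most $C/\sqrt{L}$, where $C$ depends only on $\alpha$ and $b$.
\end{lemma}

\begin{proof}
Divide the window into $\lfloor L/2\rfloor$ consecutive pairs, with at most one step left over. Reveal all decisions in the window except the first entry of each pair that ends in a packet. After a packet, the law of the future pattern does not depend on the past. The hidden entries are therefore conditionally independent. By~\eqref{eq:elliptic}, each equals one with a probability in $[c_1^2,1-c_1^2]$.

A sum of $M$ such variables has atoms of size at most $C/\sqrt{M+1}$. This follows by Fourier inversion, since each characteristic function has modulus at most $e^{-ct^2}$ on $[-\pi,\pi]$. By~\eqref{eq:elliptic} again, the number $M$ of hidden entries stochastically dominates a binomial variable with parameters $\lfloor L/2\rfloor$ and $c_1$. Hence $\E(M+1)^{-1/2}\le C/\sqrt{L}$.
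\end{proof}

\end{document}
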